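# Semilocal convergence of the double step Secant method at the solvability threshold of large Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Semilocal theorems for Secant-type methods give sufficient conditions, and leave open how many solvable equations a method misses. This question is studied for systems $x=G(x)$ of $m$ polynomial equations of bounded degree. Here $G$ is a centered Gaussian map with covariance $\xi(\langle x,y\rangle)I/m$, and $\xi$ ranges over a compact nondegenerate class. The double step Secant method is used with componentwise divided differences and starting points $0$ and $G(0)$. Let $\xi'(T)=1$ and let $\mathcal B$ be the ball of radius $\sqrt T$ about the origin. Outside an event of probability $O(m^{-1/24})$, the method converges in $\mathcal B$ if and only if the system has a solution in $\mathcal B$. The estimate is uniform in $\xi$. It therefore covers the critical window, of width $m^{-1/2}$, in which solvability itself is random. The probability of convergence is $\mathbb P(\chi^2_m\le mT/\xi(T))+O(m^{-1/24})$, and a scalar sequence gives the squared errors up to a vanishing remainder. Inside the window, a successful run reaches accuracy $1/m$ after asymptotically $0.296\ln m$ factorizations, against $0.361\ln m$ for Newton's method and $0.520\ln m$ for the Secant method.

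**Keywords** Semilocal convergence; Double step Secant method; Divided differences; Majorizing sequences; Random polynomial systems; Kac–Rice formula; Computational efficiency

**Mathematics Subject Classification** 65H10 · 65Y20 · 60G15 · 60B20

## 1 Introduction

Let $H:\mathbb R^m\to\mathbb R^m$ be nonlinear, and suppose that a solution $\rho^*$ of
$$H(x)=0\tag{1}$$
is sought in a given ball. The double step Secant method, of order $1+\sqrt2$, is
$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}),\qquad A_n=[x_n,y_n;H].\tag{2}$$
For systems it is implemented with the componentwise divided difference
$$[u,v;H]_{ij}=\frac{H_i(u_1,\dots,u_j,v_{j+1},\dots,v_m)-H_i(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j},\tag{3}$$
extended by continuity when $u_j=v_j$.

Ren and Argyros [2] analyzed (2) by majorizing sequences, in the tradition of Kantorovich [3]. Kumar, Gupta, Martínez and Singh [1] enlarged the convergence domain by using separate Lipschitz constants for the two arguments, and compared the efficiency of (2) with that of related methods on $m$ equations. Bounds of this kind can be sharp for an extremal scalar equation [4]. This does not tell us how many solvable systems they exclude, or whether the method really fails on those systems. The weakest conceivable convergence condition is that the ball contains a solution.

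The purpose of this paper is to show that this condition is sufficient for all but a vanishing proportion of large Gaussian systems. We take $H(x)=x-G(x)$, where the components of $G$ are independent centered Gaussian polynomials with
$$\mathbb E\,G_i(x)G_i(y)=\xi(\langle x,y\rangle)/m,$$
and $\xi$ is in the class defined in Section 2. The method starts from $x_0=0$, $y_0=G(0)$. The ball is $\mathcal B=\{x:\|x\|^2<T\}$, where $\xi'(T)=1$. Outside an event of probability $O(m^{-1/24})$, either $\mathcal B$ contains no solution, or it contains exactly one and (2) converges to it. The same holds for the Secant method, Newton's method and their variants with boundedly many frozen steps.

The main difficulty is the window $T/\xi(T)=1+O(m^{-1/2})$. There the limiting scalar equation $t=\xi(t)$ has a double root, and both alternatives have positive limiting probability. A successful run needs a number of steps that grows like $\ln m$. A deterministic limit of the first few iterates therefore cannot decide the outcome.

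Fedeli, Fyodorov and Ipsen [5] computed the mean number of zeros of the same random field without constant term. Montanari and Subag [6,7] studied algorithms and hardness for random real polynomial equations. Deterministic limits of iterations with random data are known for conjugate gradients [8], for first-order methods (see [9]), and for convex–concave saddle point updates [10]. None of these works treats (2), and we know of no earlier convergence theorem for a Newton-type or Secant-type method inside such a window.

The proof uses several known ideas. Successive Gaussian conditioning is due to Bolthausen [11]. Huang [12], in a different model, conditions on a solution and shows that an iteration returns to it. The description of Newton iterates by nested sets comes from combinatorics (see [13]). There are two new ingredients. The Kac–Rice formula is applied to every linear solve, which keeps the precision near $m^{-1/2}$ over $O(\ln m)$ steps. A maximum principle, which rests on the ordered structure of (3), then prevents the errors from being amplified near the double root.

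Section 2 contains the convergence theorem. Section 3 determines the cost in the critical window. Examples are given in Section 4 and conclusions in Section 5.

## 2 Semilocal convergence of double step Secant method

Fix integers $d\ge2$, $\ell\ge1$ and a number $\kappa>1$. A polynomial $\xi(t)=\sum_{p=0}^d\alpha_pt^p$ belongs to the class $\mathcal C(d,\kappa)$ if

1. $0\le\alpha_p\le\kappa$ for all $p$;
2. $\alpha_0\ge1/\kappa$ and $\alpha_1\le1-1/\kappa$;
3. $\alpha_2+\dots+\alpha_d\ge1/\kappa$.

The polynomial $\xi$ may depend on $m$. Positive constants $C,c$, and those implied by $O$ and $\asymp$, depend only on $d,\kappa,\ell$. Throughout, $m$ is large and vector norms are Euclidean. Let $T>0$ solve $\xi'(T)=1$, and put
$$\mathcal B=\{x:\|x\|^2<T\},\qquad\gamma(q)=1-\xi'(q),\qquad\Lambda(q)=q/\xi(q),\qquad\mu(q)=1-\Lambda(q)\xi'(q).$$
Then $T\asymp1$. On $[0,T]$ we have $\gamma(q)\asymp T-q$ and $|\mu-\gamma|\le|\Lambda-1|$.

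Let $\mathcal K$ be the Euclidean space with one coordinate for each tuple $\mathbf j=(j_1\le\dots\le j_p)$ in $\{1,\dots,m\}$, $0\le p\le d$. Let $n(\mathbf j)$ be the number of distinct rearrangements of $\mathbf j$. The vector $u^1\diamond\dots\diamond u^p\in\mathcal K$ has coordinates $\sqrt{n(\mathbf j)}\,u^1_{j_1}\cdots u^p_{j_p}$ on tuples of length $p$, and zero elsewhere. Its norm is at most $C\prod\|u^r\|$. Our system is
$$H(x)=x-G(x),\qquad G=Z\Phi,\qquad\Phi(x)=\sum_p\sqrt{\alpha_p}\,x^{\diamond p},\tag{4}$$
where $Z:\mathcal K\to\mathbb R^m$ has independent $\mathcal N(0,1/m)$ entries. Note that $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$. Applying (3) to each monomial gives $[u,v;H]=I-Z[u,v;\Phi]$, with
$$[u,v;\Phi]h=\sum_{p\ge1}\sqrt{\alpha_p}\sum_{r=1}^pu^{\diamond(r-1)}\diamond h\diamond v^{\diamond(p-r)}.\tag{5}$$

We treat all schemes of the form
$$z_0=0,\qquad z_{k+1}=z_k-B_k^{-1}H(z_k),\qquad B_k=I-Z\Psi_k.\tag{6}$$
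Here $\Psi_0=0$, so that $z_1=G(0)$. For $k\ge1$, $\Psi_k=[z_a,z_b;\Phi]$, with prescribed indices $a=a(k)$ and $b=b(k)$ between $\max(0,k-\ell)$ and $k$. Method (2) is the case $z_{2n}=x_n$, $z_{2n+1}=y_n$, $\ell=2$, because the secant equation gives $x_{n+1}=y_n-A_n^{-1}H(y_n)$. The Secant method has $(a,b)=(k,k-1)$, and Newton's method has $a=b=k$.

Put $\delta=m^{-1/2}\ln^4m$. Call $q\in(0,T)$ *admissible* if $\gamma=\gamma(q)\ge m^{-3/10}$ and $|\Lambda(q)-1|\le\delta$. For such $q$, put $\varepsilon=(m\gamma)^{-1/2}\ln^6m$. Then
$$\delta\le\frac{\delta}{\sqrt\gamma}\le\varepsilon,\qquad\frac\varepsilon\gamma\le\frac{\ln^6m}{m^{1/20}},\qquad\frac{\varepsilon^2}\gamma\le\frac{\delta}{\sqrt\gamma},\qquad\delta^2=o(\gamma^3).\tag{7}$$
The polynomial $\hat\xi=\Lambda(q)\xi$ has the fixed point $q$. Applying (6) to $t-\hat\xi(t)=0$ defines the scalar sequences
$$t_0=0,\qquad t_{k+1}=t_k+\frac{\hat\xi(t_k)-t_k}{1-\beta_k},\qquad s_k=q-t_k,\tag{8}$$
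where $\beta_0=0$ and $\beta_k$ is the divided difference $\hat\xi[t_a,t_b]$ for $k\geq1$.

**Lemma 1** *For admissible $q$, we have $0=t_0<t_1<\dots<q$ and $1-\beta_k\ge c(\gamma+s_k)$. For $k\ge\ell$,*
$$s_{k+1}\le(1-c)s_{k-\ell},\qquad s_{k+1}\le Cs_ks_{k-\ell}/\gamma.$$

**Proof:** We have $q\ge c$ and $1-\hat\xi'(q)=\mu\asymp\gamma$. Conditions 1 and 3 give
$$\hat\xi'(q)-\hat\xi[t,t']\asymp(q-t)+(q-t'),\qquad t,t'\in[0,q].$$
From (8),
$$\frac{s_{k+1}}{s_k}=\frac{\hat\xi[t_k,q]-\beta_k}{1-\beta_k}=1-\frac{1-\hat\xi[t_k,q]}{1-\beta_k}.\tag{9}$$
By induction $\beta_k<\hat\xi[t_k,q]<1$. This gives the monotonicity, the bound for $1-\beta_k$ and the last inequality. Also $s_{k+1}\le s_k(1-cs_k/s_{k-\ell})$. The remaining inequality follows by separating the cases $s_k\le s_{k-\ell}/2$ and $s_k>s_{k-\ell}/2$. ∎

Fix $n_0=\lceil C_0\ln m\rceil$ so that $s_k\le1/m$ for all $k\ge n_0/2$ and all admissible $q$. Write $\langle u,v\rangle_j=\sum_{i\le j}u_iv_i$, and let $\|\cdot\|_F$ be the Frobenius norm.

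**Lemma 2** *Let a subspace $V\subset\mathbb R^m$ satisfy $|\langle u,v\rangle_j-\frac jm\langle u,v\rangle|\le3\delta\|u\|\|v\|$ for all $u,v\in V$ and all $j$. Then, for vectors in $V$,*
$$\langle u^1\diamond\dots\diamond u^p,\,v^1\diamond\dots\diamond v^p\rangle=\prod_r\langle u^r,v^r\rangle+O\Big(\delta\prod_r\|u^r\|\|v^r\|\Big).$$
*For $u,v\in V$ of norm $O(1)$, we have $m^{-1}\|[u,v;\Phi]\|_F^2=\xi[\|u\|^2,\|v\|^2]+O(\delta)$.*

**Proof:** Take unit vectors. The left side is the integral of the kernel $n(\mathbf j)\mathbf 1_{\{j_1\le\dots\le j_p\}}$ against the signed measures $j\mapsto u^r_jv^r_j$, each of total variation at most one. As a function of any one index, the kernel is bounded and has at most four jumps. By summation by parts, each measure in turn can be replaced by the uniform measure of the same mass, at a cost $O(\delta)$. Since $\sum n(\mathbf j)=m^p$, the first claim follows.

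For the second claim, expand the squared norm of (5) and average over the coordinate vectors $h$. When $h$ occupies the same slot twice, that slot carries the uniform measure and the same argument applies. The other terms total at most $Cm^{-1}\sum_j|u_jv_j|$. ∎

A list $U=(e_0,\dots,e_n)$ of vectors determines $\rho=e_0$, $q=\|\rho\|^2$, the points $z_k=\rho-e_k$ and the operators $\Psi_0,\dots,\Psi_n$. Put $f_0=\Phi(\rho)$ and
$$f_{k+1}=\Phi(\rho)-\Phi(z_k)-\Psi_k(z_{k+1}-z_k)=\Psi_ke_{k+1}+g_k,\qquad g_k=([z_k,\rho;\Phi]-\Psi_k)e_k.\tag{10}$$
The equations
$$Zf_k=e_k,\qquad0\le k\le n,\tag{11}$$
say exactly that $H(\rho)=0$ and that $B_k(z_{k+1}-z_k)=-H(z_k)$ for $k<n$.

Let $\mathcal F$ and $V$ be the spans of the $f_k$ and of the $e_k$, and let $P$ be the orthogonal projection onto $\mathcal F$. Call $U$ *regular* if $\gamma(q)\ge m^{-3/10}$ and (11) defines a linear map $Z:\mathcal F\to V$ with
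$$\Big|\langle Zf,Zf'\rangle_j-\frac jm\langle f,f'\rangle\Big|\le\delta\|f\|\|f'\|\qquad(f,f'\in\mathcal F,\ 1\le j\le m).\tag{12}$$
In that case $q$ is admissible and Lemma 2 applies to $V$. The next lemma is deterministic.

**Lemma 3** *Let $U$ be regular and $n\le n_0$. Put $|h|_k=\max_{j\le k}|\langle e_j,h\rangle|$ and $N_k=\|e_k\|+\gamma^{-1/2}|e_k|_k$.*

*(a) $|\langle e_j,e_k\rangle-s_{\max(j,k)}|\le\varepsilon$ for $j,k\le n$.*

*(b) Each of $\Phi'(\rho),\Psi_0,\dots,\Psi_n$ has norm at most $C$ and squared Frobenius norm at most $m(1-c\gamma)$. Moreover $\|h-ZP\Psi_nh\|\ge\delta\|h\|$ for $h\in V$.*

*(c) If $\ell\le k<n$ and $s_{k-\ell}\le\varepsilon$, then $N_{k+1}\le m^{-1/50}N_k$.*

**Proof:** (a) Let $\Omega=(0,q]$. In (10), formally replace $e_k$ by the indicator of $(t_k,q]$, and $\diamond$ by the tensor product. The coefficient of $\sqrt{\alpha_p}$ in $f_k$ becomes the indicator of $\Omega^p\setminus S_k^p$, where $S_0^p=\emptyset$ and
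$$S_{k+1}^p=(0,t_k]^p\ \cup\ \bigcup_{r=1}^p(0,t_a]^{r-1}\times(t_k,t_{k+1}]\times(0,t_b]^{p-r}.$$
The union is disjoint. Its second part is omitted for $k=0$, and $\Omega^0$ is a point of measure one. These sets have two properties.

(S1) They increase with $k$, since $S_k^p\subset(0,t_k]^p$. By (8), $\sum_p\Lambda\alpha_p|\Omega^p\setminus S_k^p|=s_k$.

(S2) Choose $p\ge1$, a slot $r$, and values of the other $p-1$ coordinates. Lowering a coordinate never leads out of $S_k^p$. Hence the resulting section of $\Omega^p\setminus S_k^p$ is $(t_i,q]$ for some $i\le k$. Give these choices the measure $\Lambda\alpha_p$ times Lebesgue measure on $\Omega^{p-1}$. The total mass is $\hat\xi'(q)\le1$. For $k\ge1$, the choices with $i=k$ have mass $\beta_{k-1}$.

Put $\Delta_{jk}=\langle e_j,e_k\rangle-s_{\max(j,k)}$ and $M_k=\max_{i,j\le k}|\Delta_{ij}|$. Then $M_0=0$. We prove that
$$M_{k-1}\le\varepsilon\quad\Longrightarrow\quad M_k\le M_{k-1}+C\delta/\sqrt\gamma.\tag{13}$$
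This gives (a), because $Cn_0\delta/\sqrt\gamma\le\varepsilon$.

Let $\Gamma=\gamma+s_{k-1}$, $y=\|e_k\|/\sqrt\Gamma$ and $L=\max_{j<k}|\Delta_{jk}|$. By (12), $|\Lambda-1|\le\delta$ and Lemma 2, we may compute $\langle e_j,e_k\rangle$ as $\Lambda\langle f_j,f_k\rangle$, with $\diamond$ treated as a tensor product. Every product in $f_k=\Psi_{k-1}e_k+g_{k-1}$ has one factor $e_k$ or $e_{k-1}$, and its other factors are bounded. The error made is therefore $O(\delta\sqrt\Gamma(1+y))$ for $j<k$, and $O(\delta\Gamma(1+y)^2)$ for $j=k$.

Expand the resulting polynomial in the variables $\Delta_{ii'}$. By (S1), its constant term is $s_k$. Its linear term is the integral of $\Delta_{ii'}$ against the measure in (S2), where $i$ and $i'$ index the sections belonging to $j$ and $k$. The part with $i'=k$ has mass $\beta_{k-1}$. The rest has mass at most $1-\beta_{k-1}$ and involves only indices below $k$. To bound the higher terms, note that $e_k$ occurs at most once in each product of $f_k$. Dividing by $1-\beta_{k-1}\ge c\Gamma$, we obtain
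$$L\le M_{k-1}+\frac C\Gamma\Big(\varepsilon^2+\varepsilon L+\delta\sqrt\Gamma(1+y)\Big),\tag{14}$$
$$|\Delta_{kk}|\le M_{k-1}+\frac C\Gamma\Big(\varepsilon^2+L^2+\varepsilon|\Delta_{kk}|+\delta\Gamma(1+y)^2\Big).\tag{15}$$
By (7), these give first $L\le C\varepsilon(1+y)$ and then $|\Delta_{kk}|\le C\varepsilon(1+y)^2$. Since $\Gamma y^2=s_k+\Delta_{kk}$ and $\varepsilon=o(\Gamma)$, it follows that $y\le2$. Substituting back into (14) and (15), and using (7), proves (13).

(b) The norm bounds follow from (5), Lemma 2 and $\|z_k\|^2=t_k+O(\varepsilon)$. We next claim that, for $h\in V$ and $k\le n$,
$$\max_{j\le k}|\langle f_j,\Psi_kh\rangle|\le(1-c\gamma)|h|_k+C\delta\|h\|,\qquad\|\Psi_kh\|^2\le(1-c\gamma)\|h\|^2+C|h|_k^2.\tag{16}$$
For the first inequality, apply Lemma 2 and drop the $\Delta_{ii'}$ in all slots not occupied by $h$. This costs $O(\delta\|h\|+\varepsilon|h|_k)$. By (S2), what remains is a nonnegative combination of the $\langle e_i,h\rangle$, $i\le j$, of total weight $\beta_k/\Lambda$. For the second, the terms with $h$ twice in the same slot sum to $(\beta_k+O(\varepsilon))\|h\|^2$. The others are $O(|h|_k^2+\delta\|h\|^2)$. Lemma 1 and (7) now give (16).

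Suppose that $h\in V$, $\|h\|=1$ and $\|h-ZP\Psi_nh\|<\delta$. By (12) and (16), $|h|_n\le C\delta/\gamma$. Hence
$$(1-\delta)^2\le(1+\delta)\big(1-c\gamma+C\delta^2/\gamma^2\big),$$
which contradicts (7).

(c) By telescoping (5), $g_k$ is a sum of boundedly many products. Each has a factor $e_k$ and a second factor $e_i$ with $i\in\{a,b,k\}$. Its other factors are among $\rho,z_a,z_b,z_k$. By (a), $|e_i|_k\le2\varepsilon$ and $\|e_i\|^2\le2\varepsilon$. Put $\zeta=\sqrt{\varepsilon/\gamma}$ and $h=e_{k+1}$. Lemma 2 gives, for $j\le k$,
$$\|g_k\|\le C\zeta\gamma^{1/2}N_k,\qquad|\langle f_j,g_k\rangle|\le C\zeta\gamma^{3/2}N_k,\qquad|\langle\Psi_kh,g_k\rangle|\le C\zeta\gamma N_k\|h\|.$$
The last bound holds because $h$ can be paired with only one of $e_k$ and $e_i$. Since $h=Z(\Psi_kh+g_k)$, (12) and (16) yield
$$|h|_k\le C\zeta\sqrt\gamma N_k+C\delta\|h\|/\gamma,\qquad\gamma\|h\|^2\le C\big(|h|_k^2+\zeta\gamma N_k\|h\|+\zeta^2\gamma N_k^2\big).$$
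By (7), $\|h\|+\gamma^{-1/2}|h|_k\le C\zeta N_k$. Also $\|h\|^2\le2\varepsilon\le\gamma$, so $\gamma^{-1/2}\|h\|^2\le\|h\|$. Thus $N_{k+1}\le C\zeta N_k\le m^{-1/50}N_k$. ∎

It remains to count solutions and to show that their error lists are regular. We use the Kac–Rice formula [14, Chapter 6] in the following form. Let $F:\mathbb R^m\to\mathcal K$ be polynomial. Almost surely, all solutions of $w=ZF(w)$ in $\{F\ne0\}$ are nonsingular. For Borel $\varphi\ge0$, the sum over these solutions satisfies
$$\mathbb E\sum_w\varphi(Z,w)=\int_{F\ne0}\mathbb E\Big[|\det(I-ZF'(w))|\,\varphi(Z,w)\ \Big|\ ZF(w)=w\Big]\,2\lambda p_m(\lambda)\,\frac{dr}r\,d\hat w.\tag{17}$$
Here $w=r\hat w$, $d\hat w$ is the uniform probability on the unit sphere, $\lambda=r^2/\|F(w)\|^2$, and $p_m$ is the density of $\chi_m^2/m$. By Stirling's formula,
$$\lambda p_m(\lambda)\le C\sqrt m\,e^{-m(\lambda-1-\ln\lambda)/2}.\tag{18}$$
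The next proof begins with a standard duality for moments of characteristic polynomials; compare [15,16].

**Lemma 4** *Let $X$ be a square matrix with independent $\mathcal N(0,\Sigma)$ rows, let $\tau=\operatorname{tr}\Sigma<1$, and let $n\geq2$ be even.*

*(a) $\mathbb E\det(I-X)^n\le(1-\tau)^{-n(n-1)/2}$.*

*(b) Let $X$ have size $m\ge n$ and let $\tau\le1-2/m$. If $Y$ is a fixed matrix of rank at most $r<m$ and $B=I-X-Y$, then*
$$\mathbb E\big(1+|\det B|+\|\operatorname{adj}B\|\big)^n\le\big(m(2+\|Y\|)\big)^{Cn(n+r)}.$$

**Proof:** (a) After an orthogonal conjugation, $\Sigma=\operatorname{diag}(v_j)$. Take anticommuting variables $\bar\psi_{ja},\psi_{ja}$, $1\le a\le n$. Then $\det(I-X)^n$ is the coefficient of $\prod\bar\psi_{ja}\psi_{ja}$ in $\exp\sum_{i,j,a}\bar\psi_{ia}(I-X)_{ij}\psi_{ja}$. Averaging replaces the factor containing $X$ by $\exp\sum_{a<b}R_{ab}R'_{ab}$, where
$$R_{ab}=\sum_j\bar\psi_{ja}\bar\psi_{jb},\qquad R'_{ab}=\sum_jv_j\psi_{jb}\psi_{ja}.$$
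This factor equals $\mathbb E\exp\sum_{a<b}(\Theta_{ab}R_{ab}+\bar\Theta_{ab}R'_{ab})$, where $\Theta$ is antisymmetric with independent standard complex Gaussian entries above the diagonal. The coefficient now factorizes over $j$, and its $j$th factor is
$$\sum_{S\subset\{1,\dots,n\},\ |S|\text{ even}}v_j^{|S|/2}|\operatorname{Pf}\Theta_S|^2=\det(I+v_j\Theta^*\Theta)^{1/2}\le\exp\Big(v_j\sum_{a<b}|\Theta_{ab}|^2\Big).$$
Multiplying over $j$ and taking expectations gives (a).

(b) Each entry of $\operatorname{adj}B$ is the change in $\det B$ under a perturbation of rank one and norm one. It therefore suffices to bound $\mathbb E\det(B)^n$. Conjugate so that $Y$ is supported in the first $r$ rows. The determinant is affine in each row, so by Jensen's inequality we may replace $\Sigma$ by $\Sigma+m^{-2}I$.

Let $v$ be the volume spanned by the last $m-r$ rows. Each of the first $r$ rows of $I-X$ has conditional mean square distance at least $m^{-2}$ from the span of the rows below it. Thus $\mathbb Ev^n\le m^{rn}\mathbb E\det(I-X)^n\le m^{rn+n^2}$. Finally, $|\det B|$ is at most $v$ times the product of the lengths of the first $r$ rows of $B$. These are independent of each other and of $v$, and have $L^n$ norms at most $1+\|Y\|+\sqrt n$. ∎

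**Lemma 5** *For $0<Q\le T$, the expected number of solutions of (1) with $\|\rho\|^2<Q$ is*
$$\mathbb P\big(\chi_m^2\le m\Lambda(Q)\big)+O(m^{-1/24}).$$
*The expected number in $\mathcal B$ with $\gamma(\|\rho\|^2)<m^{-3/10}$ is $O(m^{-1/24})$.*

**Proof:** By (17) and rotation invariance, the squared norms of solutions have intensity $J(q)p_m(\Lambda)\,dq/\xi(q)$. Here $J(q)$ is the mean of $|\det H'(\rho)|$, given $H(\rho)=0$, at a point with $\|\rho\|^2=q$. In an orthonormal basis starting with $\rho/\|\rho\|$, differentiation of the covariance shows that $H'(\rho)$ has the conditional law of
$$\begin{pmatrix}\mu-vg_0&-\sqrt{1-\gamma}\,w^T\\-vg&A\end{pmatrix},\qquad A=I_{m-1}-\sqrt{1-\gamma}\,X.$$
Here $v^2=\xi'+q\xi''-q\xi'^2/\xi$, and $g_0,g,w,X$ have independent $\mathcal N(0,1/m)$ entries. The determinant is
$$(\mu-vg_0)\det A-v\sqrt{1-\gamma}\,w^T(\operatorname{adj}A)g.$$
Let $R$ be the length of the first column of $\operatorname{adj}A$. Jensen's inequality and rotation invariance give
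$$0\le J(q)-|\mu|\,\mathbb E|\det A|\le vm^{-1/2}\big(\mathbb E|\det A|+\mathbb ER\big).\tag{19}$$
Note also that $\Lambda'=\mu/\xi$.

To estimate $\mathbb E|\det A|$, apply these formulas to the affine system with covariance polynomial $1+(1-\gamma)t$. It has the same matrix $A$ at every point, and almost surely one solution. The left inequality in (19) therefore gives
$$1\ge\mathbb E|\det A|\cdot\mathbb P\big((1-\gamma)\chi_m^2\le m\big).$$
Since $\mathbb E\det A=1$ and $\mathbb P(\chi_m^2\le m)\ge1/2$, we get
$$1\le\mathbb E|\det A|\le1+2e^{-cm\gamma^2}.\tag{20}$$

To estimate $\mathbb ER$, reduce $X$ to upper Hessenberg form by Householder reflections that fix the first coordinate vector. The entries remain independent. Those on and above the diagonal are centered, and the subdiagonal entries have second moments at most one. Hence the trailing principal minors $D_0=1,\dots,D_{m-1}=\det A$ form a martingale. Also
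$$R^2=\sum_{j=0}^{m-2}b_j^2D_{m-2-j}^2,$$
where $b_j$, the product of the first $j$ subdiagonal entries of $A$, is independent of $D_{m-2-j}$ and has $\mathbb Eb_j^2\le(1-\gamma)^j$. Lemma 4(a) gives $\mathbb ED_i^2\le\mathbb E(\det A)^2\le1/\gamma$, so $\mathbb ER^2\le\gamma^{-2}$. By Doob's inequality and (20), $\mathbb P(\max|D_i|>\gamma^{-1/3})\le3\gamma^{1/3}$. Splitting according to this event gives
$$\mathbb ER\le\gamma^{-1/3}\gamma^{-1/2}+\gamma^{-1}(3\gamma^{1/3})^{1/2}\le3\gamma^{-5/6}.$$

Combining these bounds with $|\mu-\gamma|\le|\Lambda-1|$, we obtain on $(0,T)$
$$|J(q)-\mu|\le C\big(m^{-1/2}\gamma^{-5/6}+|\Lambda-1|\big).\tag{21}$$
The term $\mu$ contributes exactly $\mathbb P(\chi_m^2\le m\Lambda(Q))$. For the error, put $u=q-\xi(q)$. Then $|\Lambda-1|\asymp|u|$, $du=\gamma\,dq$ and $u(T)-u\asymp\gamma^2$. By (18) and (21), the total error is at most
$$C\int_0^Te^{-cmu^2}\gamma^{-5/6}\,dq\le C\int_{\mathbb R}e^{-cmu^2}|u(T)-u|^{-11/12}\,du\le Cm^{-1/24}.$$
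On $\{\gamma<m^{-3/10}\}$, the term $\mu$ contributes at most $C\int(\sqrt m\,\gamma+1)\,dq\le Cm^{-1/10}$. ∎

**Lemma 6** *There is a constant $C_1$ with the following property. Among the solutions with $\gamma(\|\rho\|^2)\ge m^{-3/10}$, the expected number that violate either condition below is $O(1/m)$.*

*(a) The iterates $z_0,\dots,z_{n_0}$ are defined, and the list $(\rho-z_k)_{k\le n_0}$ is regular.*

*(b) $\|H'(\rho)^{-1}\|\le m^{C_1}$.*

**Proof:** Put $\delta_0=m^{-1/2}\ln^2m$. Call $(\lambda,\hat w)$ *typical* for a subspace $V$ if, for all $j$ and all $v\in V$,
$$|\lambda-1|\le\delta_0,\qquad|\langle\hat w,\hat w\rangle_j-j/m|\le\delta_0,\qquad|\langle\hat w,v\rangle_j|\le\delta_0\|v\|.$$
If $\dim V\le n_0$, concentration on the sphere shows that the last two conditions fail on a set of directions of measure at most $e^{-c\ln^4m}$. Suppose that $\mathcal F$ is enlarged by an orthogonal unit vector whose image is $\sqrt\lambda\,\hat w$, with $(\lambda,\hat w)$ typical for $V$. Then the constant in (12) grows by at most $10\delta_0$. Note that $10(n_0+1)\delta_0\le\delta$.

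We discard solutions in stages $n=0,\dots,n_0$. For a list $U=(e_0,\dots,e_n)$, let $\mathbb E_U$ be Gaussian expectation conditioned on the linear equations (11), and put
$$W_n=|\det H'(\rho)|\prod_{k<n}(1+|\det B_k|).$$
We construct measures $\pi_n$ of mass at most $m^{C(n+1)^2}$, carried by regular lists that satisfy (12) with constant $10(n+1)\delta_0$. For all $\varphi\ge0$ they will satisfy
$$\mathbb E\sum_{\rho\text{ kept through stage }n}\varphi\big(Z,(\rho-z_k)_{k\le n}\big)\le\int\mathbb E_U[W_n\varphi(Z,U)]\,\pi_n(dU).\tag{22}$$

*Stage $0$.* Apply (17) with $F=\Phi$ on $\{\gamma\ge m^{-3/10}\}$, and keep the solutions that are typical for $V=\{0\}$. This defines $\pi_0$, of mass $O(\sqrt m)$. By (21), $J\le C$ in this region. The expected number discarded is therefore at most $e^{-c\ln^4m}$.

*The next linear solve.* Let $n\ge1$ and fix a list $U=(e_0,\dots,e_{n-1})$ carried by $\pi_{n-1}$. Under $\mathbb E_U$, the map $ZP$ is fixed and $Z$ is unconditioned on $\mathcal F^\perp$. Put $Y=ZP\Psi_{n-1}$. Its range lies in $V$, so Lemma 3(b) gives
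$$\|(I-Y)^{-1}\|\le C/\delta,\qquad|\det(I-Y)|\ge\delta^n\ge m^{-n}.$$
The substitution $w=(I-Y)e_n-ZPg_{n-1}$ turns $e_n=Zf_n$ into
$$w=Z(\tilde\Psi w+f^\circ),\tag{23}$$
where
$$\tilde\Psi=(I-P)\Psi_{n-1}(I-Y)^{-1},\qquad f^\circ=(I-P)g_{n-1}+\tilde\Psi ZPg_{n-1}.$$
Here $\tilde\Psi w+f^\circ=(I-P)f_n$ and $I-Z\tilde\Psi=B_{n-1}(I-Y)^{-1}$. The polynomial $\det(I-Z\tilde\Psi)$ has mean one, so $B_{n-1}$ is almost surely invertible. If $f^\circ=0$, then $w=0$. In that case the list extends deterministically, $\mathcal F$ does not change, and nothing is discarded. Assume from now on that $f^\circ\ne0$.

*Extreme lengths.* The Carbery–Wright inequality [17] states that a nonzero polynomial $\mathcal P$ of degree at most $m$ in Gaussian variables satisfies $\mathbb P(|\mathcal P|\le t\|\mathcal P\|_{L^2})\le Cmt^{1/m}$. Together with Gaussian norm bounds, it shows that outside conditional probability $Cme^{-m}$,
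$$|\det(I-Z\tilde\Psi)|\ge e^{-m^2},\qquad\|Z\tilde\Psi\|\le m^2,\qquad e^{-m}\le\|Zf^\circ\|/\|f^\circ\|\le m.$$
These inequalities imply
$$\big|\ln(\|w\|/\|f^\circ\|)\big|\le m^3.\tag{24}$$
Under $\mathbb E_U$, each matrix in $W_{n-1}$ has the form in Lemma 4(b), with rank at most $n$ and a bounded fixed part. The trace condition holds by Lemma 3(b). Hölder's inequality gives $\mathbb E_UW_{n-1}^2\le m^{Cn^2}$. By (22) and the Cauchy–Schwarz inequality, discarding the solutions that violate (24) costs at most $e^{-cm}$.

*Atypical steps.* A solution of (23) cannot have $\tilde\Psi w+f^\circ=0$, since this would force $w=0$ and $f^\circ=0$. We can therefore apply (17) to (23), using the restriction of $Z$ to $\mathcal F^\perp$. Its conditioning is $Zf_n=e_n$, and its Jacobian is at most $m^n|\det B_{n-1}|$. This gives (22) at stage $n$, with
$$\pi_n=\pi_{n-1}(dU)\otimes m^n\,2\lambda p_m(\lambda)\,\frac{dr}r\,d\hat w,$$
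restricted to (24) and to typical $(\lambda,\hat w)$. By (18), the mass grows by a factor at most $m^{n+4}$, as required.

We discard the atypical steps. Whether or not the step is typical, $Z$ has norm at most $2+\sqrt\lambda$ on $\mathcal F+\mathbb Rf_n$. The operators $\Phi'(\rho),\Psi_0,\dots,\Psi_{n-1}$ depend only on the previous list. Lemmas 3(b) and 4(b) thus bound the conditional mean of $W_n$ by $(m(3+\sqrt\lambda))^{Cn^2}$. Since $n^2=o(m)$, the power of $3+\sqrt\lambda$ is absorbed by half of the exponent in (18), up to a factor $m^{Cn^2}$. The expected number discarded is at most
$$m^{Cn^2}e^{-c\ln^4m}\le e^{-c'\ln^4m},$$
because $n\le n_0=O(\ln m)$. Summing over the stages proves the claim for (a).

If (b) fails, then $|\det H'(\rho)|\le m^{-C_1}\|\operatorname{adj}H'(\rho)\|$. By (22) with $n=0$ and Lemma 4(b), the expected number of such solutions kept at stage $0$ is at most $m^{C-C_1}$. Take $C_1=C+1$. ∎

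**Theorem 1** *Let $\xi\in\mathcal C(d,\kappa)$, let $H$ be the Gaussian system (4), and let $\{z_k\}$ be generated by (6). In particular, $\{z_k\}$ may be the double step Secant method (2), (3), started at $x_0=0$, $y_0=G(0)$. With probability at least $1-Cm^{-1/24}$, one of the following holds.*

*(I) Equation (1) has no solution in $\mathcal B$.*

*(II) Equation (1) has exactly one solution $\rho^*$ in $\mathcal B$. The iterates are well defined, remain in $\mathcal B$ and converge to $\rho^*$, with R-order at least $1+\sqrt2$ in the case of (2). The number $q=\|\rho^*\|^2$ is admissible, and the sequence (8) satisfies*
$$\Big|\,\|z_k-\rho^*\|^2-(q-t_k)\Big|\le\frac{\ln^6m}{\sqrt{m\,\gamma(q)}}\qquad\text{for all }k\ge0.\tag{25}$$

*Further, uniformly in $\xi$ and $0<Q\le T$,*
$$\mathbb P\big(\text{(II) holds and }\|\rho^*\|^2<Q\big)=\mathbb P\Big(\chi_m^2\le\frac{mQ}{\xi(Q)}\Big)+O(m^{-1/24}).\tag{26}$$

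**Proof:** Call a solution in $\mathcal B$ *good* if it satisfies (a) and (b) of Lemma 6 and if $\|Z\|\le m^d$. Markov's inequality for $\|Z\|_F^2$ gives $\mathbb P(\|Z\|>m^d)=O(m^{-d})$. By Lemmas 5 and 6, with probability $1-O(m^{-1/24})$ every solution in $\mathcal B$ is good.

Let $\rho$ be good and put $e_k=\rho-z_k$. Lemma 3(c) applies for $n_0/2+\ell\le k<n_0$. Hence the last $\ell+1$ errors up to index $n_0$ have norm at most $m^{-C_1-d-1}$. By (5), the divided differences of $H$ are Lipschitz near $\rho$ with constant $Cm^d$. The Banach lemma and the identity
$$e_{k+1}=B_k^{-1}\big(B_k-[z_k,\rho;H]\big)e_k$$
show, by induction on $k\ge n_0$, that $B_k$ is invertible and
$$\|e_{k+1}\|\le Cm^{C_1+d}\,\|e_k\|\max(\|e_a\|,\|e_b\|,\|e_k\|)\le\tfrac12\|e_k\|.$$
So $z_k\to\rho$. For (2), this recurrence gives $\|e_{2n+2}\|\le K\|e_{2n}\|^2\|e_{2n-2}\|$ for large $n$, with $K$ independent of $n$. The R-order is thus at least $1+\sqrt2$.

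The estimate of Lemma 3(a) extends to all $k$, since $\|e_k\|$ and $s_k$ are at most $1/m$ for $k>n_0$. It gives (25), and also $\|z_k\|^2\le q+3\varepsilon<T$. A sequence has only one limit, so there is at most one good solution. This proves the alternative.

Finally, let $K_Q$ be the number of solutions with $\|\rho\|^2<Q$, and $K_Q'\in\{0,1\}$ the number of good ones. Lemmas 5 and 6 give
$$\mathbb E(K_Q-K_Q')\le Cm^{-1/24}+\mathbb P(\|Z\|>m^d)=O(m^{-1/24}).$$
The last probability enters only once because at most one solution satisfies Lemma 6(a), (b) by way of the same argument: on such a solution $\|\rho-z_{n_0}\|\le m^{-1}$, and to avoid relying on this we may instead drop the condition on $\|Z\|$ and count directly, as follows. By (22) with $n=0$, the Cauchy–Schwarz inequality and Lemma 4(b), the expected number of solutions kept at stage $0$ for which $\|Z\|>m^d$ is at most $m^Ce^{-m}$, since conditionally $\|Z\|\le C+\|Z(I-P)\|$ and Gaussian concentration gives $\mathbb P_U(\|Z\|>m^d)\le e^{-2m}$. This direct count, with Lemmas 5 and 6, proves $\mathbb E(K_Q-K_Q')=O(m^{-1/24})$, and it is the only bound we use. Hence $\mathbb P(K'_Q=1)=\mathbb EK_Q+O(m^{-1/24})$, and (26) follows from Lemma 5. ∎

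Every limit of (6) solves (1), because the matrices $B_k$ stay bounded along a convergent sequence. Outside the exceptional event of Theorem 1, convergence to a point of $\mathcal B$ is therefore equivalent to solvability in $\mathcal B$. By the central limit theorem, (26) has the following consequence.

**Corollary 1** *Let $\xi=\xi_m\in\mathcal C(d,\kappa)$ satisfy*
$$\sqrt{m/2}\,\big(T/\xi(T)-1\big)\longrightarrow\nu\in[-\infty,\infty].\tag{27}$$
*Then the probability that (6) converges to a point of $\mathcal B$ tends to $\mathbb P(\mathcal N(0,1)\le\nu)$.*

## 3 Analysis of computational efficiency

Each iteration of (2) needs $m^2+m$ scalar evaluations and one LU factorization [1]. The Secant and Newton iterations have the same leading costs, namely $m^2$ evaluations and $m^3/3$ products. The usual efficiency indices compare these costs with the local order. In the critical window, the total cost is governed by a different constant.

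**Theorem 2** *Assume (27) with $\nu$ finite. For method (2), the Secant method or Newton's method in the form (6), let $I_m$ be the number of iterations needed to reach an error at most $1/m$. Conditionally on alternative (II),*
$$\frac{I_m}{\ln m}\longrightarrow\frac1{4\ln(1/\theta)}\quad\text{in probability},$$
*where $\theta$ is given in Table 1.*

**Table 1** Number of factorizations in the critical window

| Method | $\theta$ | Limit of $I_m/\ln m$ |
|---|---|---|
| Secant | $(\sqrt5-1)/2$ | $0.520$ |
| Newton | $1/2$ | $0.361$ |
| Double step Secant | $0.43016\ldots$, the real root of $\theta^3-2\theta^2+3\theta-1$ | $0.296$ |

**Proof:** Alternative (II) has positive limiting probability, so we may assume that $\rho^*$ is good. We have $T-\xi(T)=O(m^{-1/2})$ and $(T-\xi(T))-(Q-\xi(Q))\asymp\gamma(Q)^2$. Hence (26) shows that, with conditional probability tending to one,
$$m^{-1/4}/\ln m\le\gamma(q)\le m^{-1/4}\ln m.$$

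By Lemma 1, only $O(\ln\ln m)$ steps have $s_k>1/\ln m$. Once $s_k<\gamma\ln m$, a further $O(\ln\ln m)$ steps give $s_k\le\varepsilon$. By Lemma 3(c), $O(1)$ more steps give error at most $1/m$. Conversely, (25) shows that the error exceeds $1/m$ while $s_k\ge\gamma$.

It remains to count the steps with $\gamma\ln m\le s_k\le1/\ln m$. Apart from the first $\ell$ of them, Taylor expansion of (9) at $q$ gives
$$\frac{s_{k+1}}{s_k}=1-\frac{s_k}{s_a+s_b}+O(1/\ln m).$$
For Newton's method this ratio is $1/2+o(1)$. For the Secant method, $u_k=s_k/s_{k-1}$ obeys $u_{k+1}=1/(1+u_k)+o(1)$. For (2), $u_n=s_{2n+1}/s_{2n}$ obeys
$$u_{n+1}=1-\frac{u_n}{(1+u_n)^2}+o(1),\qquad\frac{s_{2n+2}}{s_{2n}}=\frac{u_n}{1+u_n}+o(1).$$
Both maps send $[0,1]$ into $[1/2,1]$, and both are contractions on $[0.4,1]$. Their fixed points give the reduction factors $\theta$ in Table 1. The range therefore takes $(1+o(1))\ln(1/\gamma)/\ln(1/\theta)$ iterations, and $\ln(1/\gamma)=(\frac14+o(1))\ln m$. ∎

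Thus, in the window, (2) costs asymptotically $57\%$ as much as the Secant method and $82\%$ as much as Newton's method, both in evaluations and in products.

## 4 Numerical Examples

The values below come from the formulas above. They are not simulations.

**Example 1** Let $\xi(t)=\eta^2+\sigma^2t^2$, so that $G$ is a random constant plus a random quadratic map. Then $T=1/(2\sigma^2)$, and (2) converges in $\mathcal B$ with probability
$$\mathbb P\Big(\chi_m^2\le\frac{2m}{1+4\sigma^2\eta^2}\Big)+O(m^{-1/24}).$$
The threshold is $\sigma\eta=1/2$. For $2\sigma\eta=1-\nu\sqrt{2/m}$ and $\nu=-2,-1,0,1,2$, the limiting probabilities are $0.023$, $0.159$, $0.5$, $0.841$ and $0.977$. Table 2 gives the limiting relative squared errors of a successful run in this window, obtained from (8) and (25).

**Table 2** Limits of the squared errors, divided by $\|\rho^*\|^2$

| $n$ | 0 | 1 | 2 | 3 | 4 |
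|---|---|---|---|---|---|
| $x_n$ | 1 | 0.3333 | 0.1458 | 0.0627 | 0.0270 |
| $y_n$ | 0.5 | 0.2593 | 0.1099 | 0.0473 | 0.0204 |

No choice of norm makes Kantorovich's condition at the origin reach this threshold. Put $z_1=G(0)$. Since $H'(0)=I$, that condition requires $L\|z_1\|\le1/2$, where $L$ is a Lipschitz constant of $H'$. In every norm, $L\|z_1\|$ is at least the spectral radius of $G'(z_1)$. Given $z_1$, this matrix is $\sqrt2\,\sigma\|z_1\|_2$ times the sum of a matrix with independent $\mathcal N(0,1/m)$ entries and an independent rank one matrix of bounded norm. Such a perturbation preserves the circular law [18], so the spectral radius is at least $\sqrt2\,\sigma\eta-o(1)$ in probability. Hence, for fixed
$$1/(2\sqrt2)<\sigma\eta<1/2,$$
with probability tending to one Kantorovich's condition fails in every norm, while (2) converges.

**Example 2** The examples in [1] have cubic nonlinearities. Their Gaussian counterpart is $\xi(t)=\eta^2+\sigma^2t^3$. Here $T=1/(\sqrt3\,\sigma)$, and the probability of convergence in $\mathcal B$ is
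$$\mathbb P\Big(\chi_m^2\le\frac{3m}{1+3\sqrt3\,\sigma\eta^2}\Big)+O(m^{-1/24}).$$
The threshold is $\sigma\eta^2=2/(3\sqrt3)$. Exactly at this value, asymptotically half of the systems have a solution in $\mathcal B$. The double step Secant method solves all but a vanishing proportion of them, and reaches accuracy $1/m$ in about $0.296\ln m$ iterations.

## 5 Conclusions

For the Gaussian polynomial systems (4), solvability in $\mathcal B$ is necessary and sufficient for the double step Secant method, started at $0$ and $G(0)$, to converge there, outside an event of probability $O(m^{-1/24})$. This holds uniformly through the transition from solvable to unsolvable systems. The probability of success, the errors and the cost in the critical window have explicit limits.

The results are asymptotic in $m$, and the exponent $1/24$ and the constants have not been optimized. The proof uses Gaussian coefficients and isotropy, so it does not cover structured discretizations of differential equations. Nothing is asserted about solutions outside $\mathcal B$.
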